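# Variance Optimality of Convex Least Squares under Random Design

Claude

*Autonomous unpublished manuscript*

## Abstract

Least squares over a large convex class can converge more slowly than the minimax rate. For fixed covariates, Kur, Putterman and Rakhlin showed that the bias is always responsible, because the variance is at most of minimax order. For random covariates, their general bound compares the empirical and population norms from both sides, and they expected that the lower comparison alone cannot suffice. We settle this question. Under standard Gaussian noise, for every covariate distribution and every convex class of sup-norm diameter $b$, the variance is at most $Ce^{b^2/2}$ times the minimax risk plus four times the lower isometry remainder. The exponent $b^2/2$ is asymptotically sharp. The expected obstruction is therefore absent for uniformly bounded classes and present without a uniform bound. We also obtain Chatterjee's admissibility theorem under random design, up to the same remainder. For some bounded noise laws the variance bound fails even for bounded classes, but randomly down-weighting a small fraction of the instances restores it.

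## 1 Introduction

A model that is retrained on a fresh sample usually changes. The size of this change is the *variance* of the learning method, and together with the squared bias it makes up the risk. Least squares is known to be minimax suboptimal on some large classes (Birgé & Massart, 1993), and the remedy depends on which term is at fault. For convex classes and fixed covariates, Kur et al. (2023) proved that it is always the bias.

This paper concerns *random design*, where retraining changes the covariates as well as the labels. Some link between the empirical and population norms is then unavoidable. A *lower isometry* says that functions which are close on the sample are close in the population. An *upper isometry* says the converse, and it fails whenever the class can fit noise with narrow spikes. Kur et al. showed that the lower isometry controls the variance conditionally on the covariates. They then wrote: "We believe that it is impossible to bound the total variance via the lower isometry remainder alone." Their reason is that a class can have a very different geometry on different samples, and an arbitrary covariate distribution has no isoperimetry to control this.

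We show that label noise can supply the missing concentration. We study the increase in the optimal training objective caused by restricting the model to a given subset of the class. Whatever the covariate of an instance is, some value of its label makes the instance irrelevant to this *gap*. A covariate can thus be replaced by moving the label to that value, exchanging the covariate at no cost, and moving the label back. All fluctuations of the gap are then controlled by its derivatives in the labels, which convexity bounds in terms of the gap itself.

### Related Works

**Variance and admissibility.** The closest work is Kur et al. (2023), whose first arXiv version we follow for numbering. Let $N(\epsilon)$ be the $L_2$ covering number of the class, and let $\mathcal I_L,\mathcal I_U$ be the additive errors in the two isometries. For bounded classes and bounded noise, their Theorem 5 bounds the variance by a multiple of

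$$\max\{\epsilon_*^2,\ \tilde\epsilon^2,\ \mathcal I_L\},\qquad \log N(\epsilon_*)\asymp n\epsilon_*^2,\qquad \mathcal I_U\log N(\tilde\epsilon)\asymp n\tilde\epsilon^4 .$$

Sub-Gaussian noise costs a further logarithm. If $\log N(\epsilon)\asymp\epsilon^{-p}$ and $\mathcal I_U\asymp1$, then $\tilde\epsilon^2\asymp n^{-2/(4+p)}$, whereas the minimax rate is $n^{-2/(2+p)}$. They remove $\mathcal I_U$ from the total variance when the covariates satisfy an isoperimetric inequality, the functions are Lipschitz, and the estimator nearly interpolates.

Chatterjee (2014) proved that, for fixed design, no estimator beats convex least squares by a large constant factor at every regression function. Chen et al. (2017) extended this to convex penalties. For random design, Kur et al. proved a weaker statement, which compares the risk at one regression function with a worst-case rate. We use their covering argument and their idea of locating an unbiased point by a fixed-point theorem.

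**Concentration for empirical risk minimization.** Concentration of the estimation error was studied by van de Geer & Wainwright (2017) and Saumard (2017), whose random design results involve the complexity of the class. Boucheron & Massart (2011) studied the gap to a single function under margin and complexity conditions. Our entropy computation adapts an argument of Bobkov & Ledoux (1997) and the self-bounding proof of Talagrand's convex distance inequality (Boucheron et al., 2013, Chapter 7).

**Gap bounds and instance removal.** Enclosing a solution in a ball whose radius is given by an optimality gap is standard in safe screening (Ndiaye et al., 2017). Hanada et al. (2026) treat such a gap as a function of the instance weights, as we do in Lemma 3.1(iii). The leave-one-out lemma of Craven & Wahba (1979) says that deleting an instance is equivalent to relabeling it with its leave-one-out prediction. Lemma 3.2 is a version for the difference of two optimal values.

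### Main Contributions

First, we prove a blow-up inequality for convex least squares that involves no property of the covariate distribution (Theorem 3.3). Second, we deduce variance optimality and admissibility for bounded classes under Gaussian noise, up to the lower isometry remainder only (Theorems 3.4 and 3.5). Third, we show that the dependence on the range of the class is sharp and that the noise assumption cannot be dropped (Theorem 4.1), although it can be replaced by random instance weights (Theorem 3.7).

## 2 Problem Setup

Throughout, $[n]=\{1,\dots,n\}$, and $c,C$ are positive universal constants that may change from line to line.

**Model and estimator.** We observe i.i.d. pairs $(X_i,Y_i)_{i\in[n]}$, where $X_i$ has law $P$ and $L_2(P)$ is separable. We write $\|\cdot\|$ and $\operatorname{dist}$ for the norm and distance in $L_2(P)$, and $\|h\|_n^2=n^{-1}\sum_i h(X_i)^2$.

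Let $\mathcal F$ be a nonempty convex set of square-integrable functions such that

$$|f(x)-g(x)|\le b\qquad\text{for all } f,g\in\mathcal F \text{ and all } x. \tag{1}$$

The closure $J_x$ of $\{f(x):f\in\mathcal F\}$ is a compact interval of length at most $b$. Given a convex penalty $\Omega:\mathcal F\to[0,\infty)$, possibly zero, the estimator is

$$\hat f\in\operatorname*{argmin}_{f\in\mathcal F}L(f),\qquad L(f):=\frac12\sum_{i\in[n]}w_i\,(Y_i-f(X_i))^2+\Omega(f). \tag{2}$$

The weights are $w_i=1$ unless stated otherwise. We assume that a minimizer always exists, and $\hat f$ is any measurable choice. As usual, the subsets of $\mathcal F$ that we consider, and the extrema over them, are assumed measurable.

In the *Gaussian model*, $Y_i=f^*(X_i)+\xi_i$, where $\xi_i\sim N(0,1)$ is independent of $X_i$, and $f^*(x)\in J_x$ for all $x$. This includes every $f^*\in\mathcal F$. Other noise levels follow by rescaling.

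**Variance and minimax risk.** The variance is $V:=\mathbb E\|\hat f-\mathbb E\hat f\|^2$, with expectations over all sources of randomness. For $\mathcal H\subseteq\mathcal F$, the minimax risk under $N(0,\sigma^2)$ noise is

$$\mathcal M_\sigma(\mathcal H):=\inf_{\tilde f}\sup_{f^*\in\mathcal H}\mathbb E_{f^*}\|\tilde f-f^*\|^2 ,$$

where $\tilde f$ may depend on $P$. We write $\mathcal M=\mathcal M_1$.

**Lower isometry remainder.** Define

$$I(\mathbf X):=\sup_{f,g\in\mathcal F}\Big(\tfrac12\|f-g\|^2-\|f-g\|_n^2\Big),\qquad \mathcal I:=\mathbb E\,I(\mathbf X). \tag{3}$$

The remainder $\mathcal I_L$ of Kur et al. is the $(1-1/n)$-quantile of $I(\mathbf X)$, so $\mathcal I\le\mathcal I_L+b^2/(2n)$.

A term of this kind is necessary. Let $P$ be uniform on $[0,1]$, and let $\mathcal F$ consist of the $[0,1]$-valued functions that are constant outside a finite set. Then $\mathcal M(\mathcal F)\le1/n$. However, least squares may choose the constant arbitrarily, and the choice $\mathbf 1\{X_1>1/2\}$ gives $V=1/4$.

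The question is therefore whether $V$ is bounded by a constant multiple of $\mathcal M(\mathcal F)+\mathcal I$.

## 3 Proposed Analysis: Concentration of the Constrained Gap

For a nonempty set $\mathcal A\subseteq\mathcal F$, not necessarily convex, define the *constrained gap*

$$G_{\mathcal A}:=\inf_{g\in\mathcal A}L(g)-\inf_{f\in\mathcal F}L(f).$$

It vanishes when $\hat f\in\mathcal A$. We first give its deterministic properties, then show that it concentrates, and finally derive the statistical consequences.

### 3.1 Gap Bounds

The gap controls both the distance from $\hat f$ to $\mathcal A$ and its own sensitivity to the data.

**Lemma 3.1.** *Fix the covariates.*

*(i) For nonnegative weights, $\inf_{g\in\mathcal A}\sum_i w_i(g-\hat f)^2(X_i)\le2G_{\mathcal A}$.*

*(ii) For unit weights, $G_{\mathcal A}$ is $b$-Lipschitz in each label, and all label vectors $y,y'$ satisfy*

$$G_{\mathcal A}(y')\ge G_{\mathcal A}(y)-\|y'-y\|_2\sqrt{2G_{\mathcal A}(y)} .$$

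*(iii) Fix labels with $|Y_i-f(X_i)|\le M$ for all $i$ and all $f\in\mathcal F$. Then $G_{\mathcal A}$ is $(M^2/2)$-Lipschitz in each weight, and all positive weight vectors $w,w'$ satisfy*

$$G_{\mathcal A}(w')\ge G_{\mathcal A}(w)-M\sqrt{2G_{\mathcal A}(w)\sum_i\frac{(w_i'-w_i)^2}{w_i}} .$$

See Appendix A.2 for the proof. For unit weights, part (i) and (3) give

$$\operatorname{dist}^2(\hat f,\mathcal A)\le\frac{4G_{\mathcal A}}{n}+2I(\mathbf X). \tag{4}$$

### 3.2 Removability Condition

Let $G_{\mathcal A}^{-i}$ denote the gap computed without instance $i$.

**Lemma 3.2.** *Take unit weights and fix all instances except the $i$-th. For every $x$ there is $a\in J_x$ such that $G_{\mathcal A}=G_{\mathcal A}^{-i}$ when $(X_i,Y_i)=(x,a)$.*

This is also proved in Appendix A.2. To use it, we need to reach the label $a$ at a controlled cost. We say that an absolutely continuous law $\nu$ satisfies the *Hardy inequality at $a$ with constant $H$* if

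$$\int u^2\,d\nu\le H\int (u')^2\,d\nu\qquad\text{for all Lipschitz } u \text{ with } u(a)=0. \tag{5}$$

### 3.3 Blow-up Inequality

**Theorem 3.3.** *Suppose that, for every $x$, the law of $Y_i$ given $X_i=x$ satisfies (5) at every $a\in J_x$. If $K\ge12H+b^2$, then for every nonempty $\mathcal A\subseteq\mathcal F$,*

$$\mathbb E\exp\Big(\frac{n}{2K}\inf_{g\in\mathcal A}\|\hat f-g\|_n^2\Big)\le\mathbb E\exp\Big(\frac{G_{\mathcal A}}K\Big)\le\frac1{\mathbb P(\hat f\in\mathcal A)^2}. \tag{6}$$

*In the Gaussian model, one may take $K=K_b:=85e^{b^2/2}$.*

The proof is in Appendix A.4. Inequality (6) has the form that Gaussian isoperimetry gives for fixed design. Here the probability and the expectation also range over the covariates, whose law is arbitrary. The hypothesis allows heteroscedastic noise and misspecification.

### 3.4 Variance and Admissibility

Our main result compares the variance with the minimax risk of the local class

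$$\mathcal F_{\rm loc}:=\{f\in\mathcal F:\|f-\mathbb E\hat f\|\le2\sqrt V\}.$$

**Theorem 3.4.** *In the Gaussian model, for all $n$, $P$, $\Omega$ and all convex $\mathcal F$ satisfying (1),*

$$\tfrac14\mathcal M(\mathcal F_{\rm loc})\le V\le Ce^{b^2/2}\mathcal M(\mathcal F_{\rm loc})+4\mathcal I .$$

*In particular, $V\le Ce^{b^2/2}\mathcal M(\mathcal F)+4\mathcal I$.*

Thus, for a uniformly bounded class whose lower isometry remainder is at most of minimax order, any suboptimality of least squares is due to bias. The local form of the bound also yields admissibility.

**Theorem 3.5.** *In the Gaussian model, for every estimator $\tilde f$ there is $f^*\in\mathcal F$ such that*

$$\mathbb E_{f^*}\|\hat f-f^*\|^2\le Ce^{b^2/2}\,\mathbb E_{f^*}\|\tilde f-f^*\|^2+C\,\mathcal I .$$

Scalar summaries of the estimator, such as its error $\|\hat f-f^*\|$, obey a bound with no minimax term.

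**Corollary 3.6.** *In the Gaussian model, every $1$-Lipschitz function $\Psi:L_2(P)\to\mathbb R$ satisfies*

$$\operatorname{Var}\Psi(\hat f)\le 12K_b/n+4\mathcal I.$$

Theorem 3.4 and Corollary 3.6 are proved in Appendix A.5, and Theorem 3.5 in Appendix A.6.

### 3.5 Random Weights

Discrete labels cannot be moved continuously to the value in Lemma 3.2. A weight, however, can be moved continuously to zero. Fix $\eta\in(0,1/8]$, draw independent uniform variables $U_i\in[0,1]$ independently of the data, and set

$$w_i=\min\{1,U_i/\eta\}^2. \tag{7}$$

On average, a fraction $1-\eta$ of the weights equal one.

**Theorem 3.7.** *Let $(X_i,Y_i)$ have any law such that $|Y_i-f(X_i)|\le M$ for all $f\in\mathcal F$. The estimator (2) with weights (7) satisfies*

$$V\le C\eta^{-2}\mathcal M_M(\mathcal F)+8\mathcal I+8M^2/n .$$

The proof is in Appendix A.7. The benchmark is the Gaussian minimax risk at noise level $M$, and $V$ includes the randomness of the weights.

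## 4 Worst-Case Examples

One construction shows the limits of Theorem 3.4. It applies when the noise puts very little mass on an interval that the fitted values can reach. Here $\Omega=0$, the weights equal one, and $Y_i=f^*(X_i)+\xi_i$ with $\xi_i$ independent of $X_i$.

**Theorem 4.1.** *There is a universal constant $C_0$ with the following property. Let $\xi$ have mean zero and variance one, with $\mathbb P(|\xi|\ge1)\ge1/4$. Let $\beta\ge0$ and $b=\beta+1$, and let $k\ge1$ and $n\ge C_0b^2k$ be integers such that*

$$\mathbb P(\xi\le\beta-1)\ge\tfrac12,\qquad \mathbb P(\beta-1<\xi<\beta)\le\sqrt{k/n}.$$

*Then there are a finitely supported $P$ and a polytope $\mathcal F\ni0$ satisfying (1) for which the following hold.*

*(i) We have $\mathcal I\le Cb^2k/n$. One estimator has risk at most $C(b^2+\sigma^2)k/n$ for every $f^*\in\mathcal F$ and every centered noise of variance $\sigma^2$.*

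*(ii) At $f^*=0$, every least squares estimator has $V\ge cb^{-1}\sqrt{k/n}$.*

*(iii) If $\xi$ is a uniform random sign and $\beta=0$, the bound in (ii) holds at every $f^*\in\mathcal F$.*

Appendix B contains the construction and the proof.

**Gaussian noise.** Let $\Gamma(b)$ be the smallest constant such that $V\le\Gamma(b)(\mathcal M(\mathcal F)+\mathcal I)$ in all Gaussian models satisfying (1). For large $b$, apply Theorem 4.1 with $k=1$ and $n=\lfloor e^{(b-2)^2}\rfloor$. This is allowed because $\mathbb P(\xi>b-2)\le e^{-(b-2)^2/2}\le n^{-1/2}$. Together with Theorem 3.4, it gives

$$cb^{-3}e^{(b-2)^2/2}\le\Gamma(b)\le Ce^{b^2/2},\qquad\text{so}\qquad \log\Gamma(b)=\frac{b^2}2+O(b).$$

The loss over $\mathcal M(\mathcal F)+\mathcal I$ is therefore a constant for bounded $b$, and it is $n^{o(1)}$ for $b=o(\sqrt{\log n})$. It can be polynomial once $b$ is of order $\sqrt{\log n}$, and in that range the belief of Kur et al. is correct.

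**Bounded noise.** Uniform noise on $[-\sqrt3,\sqrt3]$ satisfies the hypotheses with $\beta=3$. Log-concavity of the noise is thus not enough, even for bounded classes. For random signs, least squares has risk at least $c\sqrt{k/n}$ at every regression function, while another estimator has risk $O(k/n)$ at every regression function. On this same class, Theorem 3.7 with $M=2$ and $\eta=1/8$ reduces the variance to $O(k/n)$.

## 5 Conclusions and Future Works

For uniformly bounded convex classes under Gaussian noise, the fixed design theorems on variance and admissibility hold for every random design, at the price of the lower isometry remainder. The best constant in the variance bound is $\exp(b^2/2+O(b))$. Random weights give a corresponding variance bound for arbitrary bounded labels.

We have not determined the $O(b)$ term in the exponent, or whether admissibility under Gaussian noise needs an exponential constant. We also make no claim about the effect of random weights on the bias. Finally, our proof does not cover the exponential weights of the Bayesian bootstrap.

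## Impact Statement

This work is a mathematical study of an existing estimator. It uses no data and introduces no deployed system.

## References

- Birgé, L. and Massart, P. Rates of convergence for minimum contrast estimators. *Probab. Theory Related Fields*, 97, 1993.
- Bobkov, S. and Ledoux, M. Poincaré's inequalities and Talagrand's concentration phenomenon for the exponential distribution. *Probab. Theory Related Fields*, 107, 1997.
- Boucheron, S., Lugosi, G., and Massart, P. *Concentration Inequalities*. Oxford University Press, 2013.
- Boucheron, S. and Massart, P. A high-dimensional Wilks phenomenon. *Probab. Theory Related Fields*, 150, 2011.
- Chatterjee, S. A new perspective on least squares under convex constraint. *Ann. Statist.*, 42, 2014.
- Chen, X., Guntuboyina, A., and Zhang, Y. A note on the approximate admissibility of regularized estimators in the Gaussian sequence model. *Electron. J. Stat.*, 11, 2017.
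- Craven, P. and Wahba, G. Smoothing noisy data with spline functions. *Numer. Math.*, 31, 1979.
- Hanada, H., Akahane, S., Hashimoto, N., Takeno, S., and Takeuchi, I. Safe distributionally robust feature selection under covariate shift. arXiv:2603.16062, 2026.
- Kur, G., Putterman, E., and Rakhlin, A. On the variance, admissibility, and stability of empirical risk minimization. *NeurIPS*, 2023. arXiv:2305.18508.
- Ndiaye, E., Fercoq, O., Gramfort, A., and Salmon, J. Gap safe screening rules for sparsity enforcing penalties. *J. Mach. Learn. Res.*, 18, 2017.
- Saumard, A. A concentration inequality for the excess risk in least-squares regression with random design and heteroscedastic noise. arXiv:1702.05063, 2017.
- van de Geer, S. and Wainwright, M. J. On concentration for (regularized) empirical risk minimization. *Sankhya A*, 79, 2017.

## A Proofs for the Proposed Analysis

### A.1 Lemmas to be Used

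For a bounded positive random variable $Z$, let $\operatorname{Ent}Z=\mathbb E[Z\log Z]-\mathbb EZ\log\mathbb EZ$.

**Lemma A.1** (Boucheron et al., 2013, Chapter 4). *For every constant $z_0>0$,*

$$\operatorname{Ent}Z\le\mathbb E[Z\log(Z/z_0)-Z+z_0].$$

*If $Z$ is a function of independent variables, then $\operatorname{Ent}Z\le\sum_i\mathbb E\operatorname{Ent}_iZ$, where $\operatorname{Ent}_i$ acts on the $i$-th variable only.*

**Lemma A.2.** *The law $N(0,1)$ satisfies (5) at every $|a|\le b$ with $H=7e^{b^2/2}$. The uniform law on $[0,1]$ satisfies (5) at $0$ with $H=1/2$.*

*Proof.* Let $\varphi$ and $\Phi$ be the Gaussian density and distribution function. By symmetry, assume $a\ge0$. Since $u(a)=0$,

$$\mathbb Eu=\int_a^\infty u'(1-\Phi)\,dt-\int_{-\infty}^a u'\Phi\,dt.$$

Use the Cauchy–Schwarz inequality and the bound $1-\Phi(t)\le e^{-t^2/2}/2$ for $t\ge0$. This gives

$$(\mathbb Eu)^2\le\mathbb E[(u')^2]\Big(\int_a^\infty\frac{(1-\Phi)^2}{\varphi}+\int_{-\infty}^a\frac{\Phi^2}{\varphi}\Big)\le\mathbb E[(u')^2]\Big(\frac\pi2+\sqrt{2\pi}\int_0^ae^{t^2/2}dt\Big).$$

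The last integral is at most $\int_0^ae^{at/2}dt\le\min\{a,2/a\}e^{a^2/2}\le\sqrt2e^{b^2/2}$. Now add the Gaussian Poincaré inequality $\operatorname{Var}u\le\mathbb E[(u')^2]$, and note that $1+\pi/2+2\sqrt\pi<7$.

For the uniform law, integrate $u(t)^2\le t\int_0^1(u')^2$ over $t$. ∎

**Lemma A.3.** *If a convex set $\mathcal H$ contains $N\ge2$ functions with pairwise distances in $[r/4,4r]$, then $\mathcal M_\sigma(\mathcal H)\ge c\min\{r^2,\sigma^2(\log N)/n\}$.*

*Proof.* Shrink the functions toward one of them by the factor $\theta\le1$ defined by $\theta^2r^2=\min\{r^2,\sigma^2(\log N)/(64n)\}$. The Kullback–Leibler divergence between any two resulting data laws is at most $n(4\theta r)^2/(2\sigma^2)\le(\log N)/8$.

Every test among these laws has average error at least $1/5$. For $N\ge3$, Fano's inequality gives the lower bound $1-1/8-\log2/\log3$. For $N=2$, Pinsker's inequality gives $(1-\sqrt{(\log2)/16})/2$. Rounding an estimator to the nearest of the $N$ functions shows that its maximal risk is at least $(\theta r/8)^2/5$. ∎

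### A.2 Proofs of the Gap Properties (Lemmas 3.1 and 3.2)

*Proof of Lemma 3.1.* For $g\in\mathcal F$ and $\theta\in(0,1)$, compare $\hat f$ with $(1-\theta)\hat f+\theta g$. Convexity of $\mathcal F$ and $\Omega$ gives

$$L(\hat f)\le(1-\theta)L(\hat f)+\theta L(g)-\frac{\theta(1-\theta)}2\sum_iw_i(g-\hat f)^2(X_i).$$

Rearranging, dividing by $\theta$ and letting $\theta\to0$ yields

$$\sum_iw_i(g-\hat f)^2(X_i)\le2G_{\{g\}} . \tag{8}$$

Since $G_{\mathcal A}=\inf_{g\in\mathcal A}G_{\{g\}}$, part (i) follows.

For (ii), write $G_{\mathcal A}=\inf_{g\in\mathcal A}\sup_{f\in\mathcal F}[L(g)-L(f)]$. The bracket is affine in $y$, with $i$-th slope $(f-g)(X_i)$. This proves the Lipschitz claim. Let $\hat f$ be the minimizer at $y$, and put $\delta=\|y'-y\|_2$. Choosing $f=\hat f$ in the supremum at $y'$ and using (8), we get

$$G_{\{g\}}(y')\ge G_{\{g\}}(y)+\sum_i(y_i'-y_i)(\hat f-g)(X_i)\ge G_{\{g\}}(y)-\delta\sqrt{2G_{\{g\}}(y)} .$$

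The left side is nonnegative, and $t\mapsto(t-\delta\sqrt{2t})_+$ is nondecreasing. Taking the infimum over $g\in\mathcal A$ proves (ii).

For (iii), the bracket is affine in $w$, with $i$-th slope $\frac12[(Y_i-g(X_i))^2-(Y_i-f(X_i))^2]$. Its absolute value is at most $M^2/2$, and also at most $M|f-g|(X_i)$. By (8) and the weighted Cauchy–Schwarz inequality, the preceding argument applies with $\delta^2=M^2\sum_i(w_i'-w_i)^2/w_i$. ∎

*Proof of Lemma 3.2.* Let $L_{-i}$ be the objective without instance $i$. For $\mathcal B\in\{\mathcal A,\mathcal F\}$ and $y\in J_x$, put

$$\Delta_{\mathcal B}(y):=\inf_{g\in\mathcal B}\Big[L_{-i}(g)+\tfrac12(y-g(x))^2\Big]-\inf_{g\in\mathcal B}L_{-i}(g).$$

This function is nonnegative and $b$-Lipschitz on $J_x$. Taking $y=g(x)$ for near-minimizers $g$ of $L_{-i}$ over $\mathcal B$ shows that its infimum is zero. By compactness, it vanishes at some $y_{\mathcal B}\in J_x$.

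When $(X_i,Y_i)=(x,y)$, we have $G_{\mathcal A}-G_{\mathcal A}^{-i}=\Delta_{\mathcal A}(y)-\Delta_{\mathcal F}(y)$. This is nonpositive at $y_{\mathcal A}$ and nonnegative at $y_{\mathcal F}$, so it vanishes at a point between them. ∎

### A.3 Concentration under a Removability Condition

The next lemma covers both random labels and random weights.

**Lemma A.4.** *Let $(S_i,U_i)_{i\in[n]}$ be independent pairs, where $U_i$ takes values in a real interval and has an absolutely continuous law given $S_i$. Let $G\ge0$ be a function of these pairs with the following properties.*

*(a) For each $i$ there is a function $G^{-i}$ of the other pairs such that, for all values of those pairs and of $S_i$, the equality $G=G^{-i}$ holds at some value $U_i=a$. The law of $U_i$ given $S_i$ satisfies (5) at this $a$ with constant $H$.*

*(b) $G$ is $\ell$-Lipschitz in each $U_i$.*

*(c) For all values of $(S_i)_i$, the derivatives in $(U_i)_i$ satisfy $\sum_i(\partial_iG)^2\le\kappa G$ almost everywhere.*

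*Then $\mathbb Ee^{G/K}\le\mathbb P(G=0)^{-2}$ for every $K\ge\max\{6H\kappa,\ \ell\sqrt{2H}\}$.*

*Proof.* For $T>0$, the function $\min\{G,T\}$ also satisfies (a)–(c). By monotone convergence, we may assume that $G$ is bounded.

*Step 1: a scalar inequality.* Let $\psi(z)=ze^z-e^z+1$ and $\chi(z)=\operatorname{sign}(z)\sqrt{\psi(z)}$. Put

$$\phi(z):=e^{-z}\psi(z)=z-1+e^{-z}=z^2\int_0^1(1-t)e^{-tz}\,dt .$$

The integral is positive and smooth in $z$, so $\chi$ is smooth. It is also decreasing in $z$ and exceeds $1/4$ at $z=2$. Hence $\phi(z)\ge z^2/4$ for $z\le2$. For $z\ge2$, we have $\phi(z)\ge z/2$. In both cases $z^2\le4\phi(1+\phi)$. Therefore, for $z\ne0$,

$$\chi'(z)^2=\frac{z^2e^z}{4\phi(z)}\le e^z+\psi(z). \tag{9}$$

The bound extends to $z=0$ by continuity.

*Step 2: one pair.* Let $|\theta|\le1/K$, fix all pairs except the $i$-th, and put $z=\theta(G-G^{-i})$. For each value of $S_i$, the function $\chi(z)$ is Lipschitz in $U_i$ and vanishes at the point given by (a). Apply (5) to it, use (9), and integrate over $S_i$. Writing $\mathbb E_i$ for the expectation over the $i$-th pair, we obtain

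$$\mathbb E_i\psi(z)\le H\theta^2\,\mathbb E_i\big[(\partial_iG)^2(e^z+\psi(z))\big]\le H\theta^2\,\mathbb E_i\big[(\partial_iG)^2e^z\big]+\tfrac12\mathbb E_i\psi(z).$$

The last step uses (b) and $H\theta^2\ell^2\le1/2$.

The number $z_0=e^{\theta G^{-i}}$ depends on neither $S_i$ nor $U_i$. Lemma A.1 thus bounds the entropy with respect to the whole pair:

$$\operatorname{Ent}_ie^{\theta G}\le z_0\,\mathbb E_i\psi(z)\le2H\theta^2\,\mathbb E_i\big[(\partial_iG)^2e^{\theta G}\big].$$

*Step 3: all pairs.* Put $\alpha=2H\kappa$. Lemma A.1 and (c) give

$$\operatorname{Ent}e^{\theta G}\le\alpha\theta^2\,\mathbb E[Ge^{\theta G}].$$

For $\Lambda(\theta)=\log\mathbb Ee^{\theta G}$, this reads $\theta\Lambda'-\Lambda\le\alpha\theta^2\Lambda'$. Hence $\Lambda(\theta)/\theta-\alpha\Lambda(\theta)$, extended continuously at zero, is nonincreasing on $[-1/K,1/K]$. Comparing the endpoints gives

$$(K-\alpha)\Lambda(1/K)\le-(K+\alpha)\Lambda(-1/K)\le(K+\alpha)\log\frac1{\mathbb P(G=0)} .$$

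Since $K\ge3\alpha$, the ratio $(K+\alpha)/(K-\alpha)$ is at most $2$. ∎

### A.4 Proof of the Blow-up Inequality (Theorem 3.3)

The first inequality in (6) is Lemma 3.1(i). For the second, apply Lemma A.4 with $(S_i,U_i)=(X_i,Y_i)$ and $G=G_{\mathcal A}$.

Condition (a) follows from Lemma 3.2. Lemma 3.1(ii) gives (b) with $\ell=b$. It also gives $\|\nabla G\|_2^2\le2G$ at every point of differentiability, so (c) holds with $\kappa=2$ by Rademacher's theorem. Finally, $12H+b^2\ge\max\{12H,b\sqrt{2H}\}$ and $\mathbb P(G_{\mathcal A}=0)\ge\mathbb P(\hat f\in\mathcal A)$.

In the Gaussian model, $|a-f^*(x)|\le b$ for all $a\in J_x$. Lemma A.2 gives $H=7e^{b^2/2}$, and $b^2\le e^{b^2/2}$ gives $12H+b^2\le K_b$. ∎

### A.5 Proof of Main Theorem (Theorem 3.4) and Corollary 3.6

**Lemma A.5.** *Suppose that, for some $A,R\ge0$, a random function $\hat f\in\mathcal F$ satisfies*

$$\mathbb E\operatorname{dist}^2(\hat f,\mathcal A)\le\frac An\log\frac1{\mathbb P(\hat f\in\mathcal A)}+R \tag{10}$$

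*for all nonempty $\mathcal A\subseteq\mathcal F$. Then $V\le C(1+A/\sigma^2)\mathcal M_\sigma(\mathcal F_{\rm loc})+2R$ for every $\sigma>0$.*

*Proof.* Assume $r:=\sqrt V>0$. Some $f_1\in\mathcal F$ lies within $r$ of $\mathbb E\hat f$. Since $\mathbb E\|\hat f-f_1\|^2\ge r^2$, convexity gives $f_2\in\mathcal F$ at distance exactly $r$ from $f_1$. Both lie in $\mathcal F_{\rm loc}$, which is convex and has diameter at most $4r$.

If $\mathcal F_{\rm loc}$ has arbitrarily large $r/4$-separated subsets, Lemma A.3 gives $\mathcal M_\sigma(\mathcal F_{\rm loc})\ge cr^2$, and we are done. Otherwise, take a largest such subset, of size $N\ge2$. The balls of radius $r/4$ around its points cover $\mathcal F_{\rm loc}$.

By Markov's inequality, $\mathbb P(\hat f\in\mathcal F_{\rm loc})\ge3/4$. One of the balls, with center $f_0$, therefore contains $\hat f$ with probability at least $3/(4N)\ge N^{-2}$. Applying (10) to its intersection with $\mathcal F$ gives

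$$r\le\big(\mathbb E\|\hat f-f_0\|^2\big)^{1/2}\le\frac r4+\Big(\frac{2A\log N}n+R\Big)^{1/2}.$$

Thus $r^2\le4A(\log N)/n+2R$, and so

$$r^2\le(1+4A/\sigma^2)\min\{r^2,\sigma^2(\log N)/n\}+2R.$$

Lemma A.3 completes the proof. ∎

*Proof of Theorem 3.4.* Jensen's inequality and (6) give $\mathbb EG_{\mathcal A}\le2K_b\log(1/\mathbb P(\hat f\in\mathcal A))$. By (4), inequality (10) holds with $A=8K_b$ and $R=2\mathcal I$. Lemma A.5 with $\sigma=1$ gives the upper bound. For the lower bound, the constant estimator equal to the center of $\mathcal F_{\rm loc}$ has risk at most $4V$ on that set. ∎

*Proof of Corollary 3.6.* Let $m$ be a median of $\Psi(\hat f)$, and let $\mathcal A=\{f\in\mathcal F:\Psi(f)\le m\}$. Then $(\Psi(\hat f)-m)_+\le\operatorname{dist}(\hat f,\mathcal A)$. By (10),

$$\mathbb E(\Psi(\hat f)-m)_+^2\le8K_b(\log2)/n+2\mathcal I.$$

Add the same bound for $-\Psi$. ∎

### A.6 Proof of Admissibility (Theorem 3.5)

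*Step 1: an unbiased point.* Let $\overline{\mathcal F}$ be the closure of $\mathcal F$ in $L_2(P)$. Each element has a version with $f(x)\in J_x$ for all $x$, namely the pointwise upper limit of an almost everywhere convergent sequence from $\mathcal F$. It therefore defines a Gaussian model, whose data law we denote by $\mathbb P_f$.

The map $T(f)=\mathbb E_f\hat f$ sends $\overline{\mathcal F}$ into itself. It is continuous, since Pinsker's inequality gives

$$\|T(f)-T(g)\|\le b\,\mathrm{TV}(\mathbb P_f,\mathbb P_g)\le b\sqrt n\,\|f-g\|/2.$$

Fix $f_1\in\mathcal F$ and an orthonormal basis $(e_j)$ of $L_2(P)$. The likelihood ratio $d\mathbb P_f/d\mathbb P_{f_1}$ has second moment at most $e^{nb^2}$ under $\mathbb P_{f_1}$. Hence

$$\langle T(f)-f_1,e_j\rangle^2\le e^{nb^2}\,\mathbb E_{f_1}\langle\hat f-f_1,e_j\rangle^2 .$$

The right side is summable in $j$ and does not depend on $f$, so the range of $T$ is relatively compact. Schauder's theorem states that a continuous self-map of a nonempty closed convex subset of a Banach space has a fixed point if its range is relatively compact. Let $f_\circ$ be a fixed point of $T$.

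*Step 2: the risk near this point.* Let $r^2$ be the variance at $f_\circ$. The corresponding local class is $\mathcal H=\{f\in\mathcal F:\|f-f_\circ\|\le2r\}$, which is nonempty. Theorem 3.4 gives

$$r^2\le Ce^{b^2/2}\mathcal M(\mathcal H)+4\mathcal I.$$

For $f\in\mathcal H$, use the same covariates and noise to generate labels $y$ from $f$ and $y^\circ$ from $f_\circ$. Let $\hat f$ and $\hat f_\circ$ be the two estimates. Apply (8) to each problem, with the other estimate as $g$, and add. This gives

$$n\|\hat f-\hat f_\circ\|_n^2\le\sum_i(y_i-y_i^\circ)(\hat f-\hat f_\circ)(X_i),$$

so $\|\hat f-\hat f_\circ\|_n\le\|f-f_\circ\|_n$. By (3), $\mathbb E\|\hat f-\hat f_\circ\|^2\le8r^2+2\mathcal I$. Consequently, for every $f\in\mathcal H$,

$$\mathbb E_f\|\hat f-f\|^2\le3\big(8r^2+2\mathcal I+r^2+4r^2\big)\le Ce^{b^2/2}\mathcal M(\mathcal H)+C\mathcal I .$$

Any estimator $\tilde f$ has risk at least $\mathcal M(\mathcal H)/2$ at some $f^*\in\mathcal H$. This $f^*$ proves the theorem. ∎

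### A.7 Proof for Random Weights (Theorem 3.7)

Apply Lemma A.4 to $G_{\mathcal A}$, with $S_i=(X_i,Y_i)$ and the variables $U_i$ from (7). Setting $U_i=0$ removes instance $i$, so (a) holds with $H=1/2$ by Lemma A.2. The map $U_i\mapsto w_i$ is $(2/\eta)$-Lipschitz, so Lemma 3.1(iii) gives (b) with $\ell=M^2/\eta$.

The map $U_i\mapsto\sqrt{w_i}$ is $(1/\eta)$-Lipschitz. As $u'\to u\in(0,1)^n$, we therefore have

$$\sum_i\frac{(w_i'-w_i)^2}{w_i}\le\big(4\eta^{-2}+o(1)\big)\|u'-u\|_2^2 .$$

Lemma 3.1(iii) then gives (c) with $\kappa=8M^2/\eta^2$. Taking $K=24M^2/\eta^2$ and using Jensen's inequality, we obtain

$$\mathbb EG_{\mathcal A}\le48M^2\eta^{-2}\log\big(1/\mathbb P(\hat f\in\mathcal A)\big).$$

It remains to control the weighted remainder

$$I_w:=\sup_{h\in\mathcal F-\mathcal F}\Big(\tfrac14\|h\|^2-\frac1n\sum_iw_ih(X_i)^2\Big).$$

Let $D=\{i:U_i\ge\eta\}$ and $\hat\eta=1-|D|/n$. Condition on $(U_i)_i$ and $(X_i)_{i\in D}$. The remaining covariates still have law $P$, and $\|h\|\le2M$. Jensen's inequality gives

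$$\mathbb E\big[I(\mathbf X)\mid U,(X_i)_{i\in D}\big]\ge\sup_h\Big((\tfrac12-\hat\eta)\|h\|^2-\frac1n\sum_{i\in D}h(X_i)^2\Big)\ge I_w-4M^2(\hat\eta-\tfrac14)_+ .$$

Since $\eta\le1/8$, we have $(\hat\eta-1/4)_+\le2(\hat\eta-\eta)^2$, whose mean is at most $1/(4n)$. Thus $\mathbb EI_w\le\mathcal I+M^2/n$.

By Lemma 3.1(i), $\operatorname{dist}^2(\hat f,\mathcal A)\le8G_{\mathcal A}/n+4I_w$. Hence (10) holds with $A=384M^2/\eta^2$ and $R=4\mathcal I+4M^2/n$. Lemma A.5 with $\sigma=M$ finishes the proof. ∎

## B Detailed Setup of the Examples (Theorem 4.1)

### B.1 Construction

Set

$$m=\frac nk,\qquad \rho=2^{-11}b^{-2},\qquad \mu=m\rho\,\mathbb P(\xi\le\beta-1),\qquad \tau^2=\frac{\sqrt\mu}{16m}.$$

Then $m\rho/2\le\mu\le m\rho$ and $\tau\le1/4$. By increasing $C_0$, we can make $\mu$ exceed any given constant.

The domain consists of points $a_0,\dots,a_k$ and further disjoint sets $Z$ and $B_j^+,B_j^-$ for $j\in[k]$, each with $n^3$ points. Write $B=\bigcup_j(B_j^+\cup B_j^-)$. The law $P$ is uniform within each set, with

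$$P(a_0)=6\rho,\qquad P(a_j)=\frac1{4k},\qquad P(B_j^\pm)=\frac\rho k,\qquad P(Z)=\frac34-8\rho .$$

The class $\mathcal F$ consists of the functions

$$f(a_0)=\beta s,\qquad f(a_j)=t_j,\qquad f=\beta s-g\ \text{ on } B,\qquad f=h\ \text{ on } Z,$$

whose parameters satisfy

$$0\le s\le1,\qquad |t_j|\le\tau,\qquad 0\le g\le\tfrac12,\qquad |h|\le\tfrac s2,$$

$$\sum_{x\in Z}|h(x)|\le n,\qquad \sum_{x\in B_j^\pm}g(x)\le\frac12\Big(\mu\pm\sqrt\mu\,\frac{t_j}\tau\Big). \tag{11}$$

This is a polytope that contains zero and satisfies (1). The spikes $h$ reward the choice $s=1$. The parameter $t_j$ divides a budget for the spikes $g$ between $B_j^+$ and $B_j^-$.

### B.2 Risk and Lower Isometry (Part (i))

Every point of $B\cup Z$ has mass at most $n^{-3}$, so (11) gives $\|g\|^2\le n^{-2}$ and $\|h\|^2\le n^{-2}$. Using $(u+v)^2\le\frac32u^2+3v^2$ on $B$, we see that every $d\in\mathcal F-\mathcal F$ satisfies

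$$\|d\|^2\le\frac32\sum_{j=0}^kP(a_j)\,d(a_j)^2+\frac{16}{n^2}. \tag{12}$$

Let $n_j$ be the number of observations at $a_j$. By (12),

$$I(\mathbf X)\le b^2\sum_{j=0}^k\Big(\frac34P(a_j)-\frac{n_j}n\Big)_++\frac8{n^2}.$$

Each summand is at most $(P(a_j)-n_j/n)^2/P(a_j)$, whose mean is at most $1/n$. Hence $\mathcal I\le Cb^2k/n$.

Estimate $f^*(a_j)$ by the average label at $a_j$, or by zero if $n_j=0$. Use the estimate at $a_0$ throughout $B$, and use zero on $Z$. The error $d$ of this estimator also satisfies (12). Since $\mathbb E[1/(n_j+1)]\le1/(nP(a_j))$, we have

$$\mathbb E\,d(a_j)^2\le\frac{2\sigma^2+b^2}{nP(a_j)}.$$

Substituting into (12) proves (i).

### B.3 Variance Lower Bound (Parts (ii) and (iii))

Call an observation *low* if $\xi_i\le\beta-1$, and *high* if $\xi_i\ge\beta$. In both (ii) and (iii), a low observation in $B$ has $Y_i\le\beta-1$, and a high observation in $B$ has $Y_i\ge\beta$. For (iii), this uses $\xi_i=\pm1$ and $-1/2\le f^*\le0$ on $B$.

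*Step 1: a typical event.* Fix $j\in[k]$. Let $E_0$ be the event that all of the following hold.

1. No point of $B\cup Z$ is observed twice.
2. We have $n_j\le m$ and $|\sum_{i:X_i=a_j}\xi_i|\le m\tau$.
3. At least $n/16$ observations have $X_i\in Z$ and $|\xi_i|\ge1$.
4. We have $\sum_{i:X_i\in B\cup\{a_0\}}b(b+|\xi_i|)<n/64$.

The first condition fails with probability at most $1/n$. In the second, $\mathbb En_j=m/4$ and the sum has variance $m/4$. The count in the third has mean at least $n/8$. The sum in the fourth has mean at most $n/128$ and variance at most $b^2n/64$. Chebyshev's inequality gives

$$\mathbb P(E_0^c)\le C\big(m^{-1}+\mu^{-1/2}+b^2/n\big),$$

which is arbitrarily small for large $C_0$.

*Step 2: on $E_0$, every minimizer has $\beta s=\beta$.* We may assume $\beta>0$, so that $f^*=0$. Suppose a minimizer has $s<1$. Given $s$, it is feasible and optimal to let $h$ equal the label clipped to $[-s/2,s/2]$ at observed points, and zero elsewhere.

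Increase $s$, update $h$ in this way, and keep $g$ and $(t_j)$ fixed. By condition 3, the loss on $Z$ decreases at rate at least $\frac14\cdot\frac n{16}$. By condition 4, the remaining loss increases at rate less than $n/64$. This contradicts optimality.

*Step 3: an imbalance of constant probability.* Let $N^+$ count the low observations in $B_j^+$, and let $N^-$ count the observations in $B_j^-$ that are not high. Define

$$E_+=\{N^+\ge\mu+\sqrt\mu\}\cap\{N^-\le\mu-\sqrt\mu\}.$$

Both counts are binomial, with variances in $[\mu/2,2\mu]$. Their means satisfy

$$\mathbb EN^+=\mu,\qquad \mu\le\mathbb EN^-\le\mu+\rho\sqrt m\le\mu+\sqrt\mu.$$

For large $\mu$, the Berry–Esseen theorem shows that each of the two events has probability at least a universal constant $c_1>0$.

Given $N^+=l$, the count $N^-$ is binomial with $n-l$ trials and a success probability that does not depend on $l$. The conditional probability of the second event is therefore nondecreasing in $N^+$. Chebyshev's association inequality gives $\mathbb P(E_+)\ge c_1^2$.

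*Step 4: on $E_0\cap E_+$, every minimizer has $t_j=\tau$.* Suppose $t_j<\tau$. Set $g=0$ at all points of $B_j^-$ that are unobserved or carry a high observation. By Step 2, this does not increase the loss. Now

$$\sum_{x\in B_j^-}g(x)\le N^-/2\le(\mu-\sqrt\mu)/2,$$

so the budget constraint for $B_j^-$ holds for every $t_j\le\tau$.

On the other side, (11) gives $\sum_{B_j^+}g<(\mu+\sqrt\mu)/2\le N^+/2$. Hence $g(X_i)<1/2$ at some low observation in $B_j^+$. Increase $t_j$ at unit speed, and increase this $g(X_i)$ at speed $\sqrt\mu/(2\tau)=8m\tau$. For a short time, all constraints remain satisfied.

Since $f(X_i)-Y_i\ge1/2$, the loss at $X_i$ decreases at rate at least $4m\tau$. By condition 2, the loss at $a_j$ increases at rate

$$\sum_{l:X_l=a_j}\big(t_j-f^*(a_j)-\xi_l\big)\le3m\tau.$$

This contradicts optimality.

*Step 5: conclusion.* Choose $C_0$ so that $\mathbb P(E_0^c)\le c_1^2/2$. Then $\mathbb P(\hat f(a_j)=\tau)\ge c_1^2/2$. Exchanging the roles of $B_j^+$ and $B_j^-$ gives the same bound for $-\tau$. Thus $\operatorname{Var}\hat f(a_j)\ge c_1^2\tau^2$ for every $j\in[k]$, and

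$$V\ge\sum_{j\in[k]}P(a_j)\operatorname{Var}\hat f(a_j)\ge\frac{c_1^2\tau^2}4\ge2^{-12}c_1^2\,b^{-1}\sqrt{k/n}.\qquad∎$$
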